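\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Us{\mathcal{U}}
\def\As{\mathcal{A}}
\def\Ps{\mathcal{P}}
\def\Lqcf{L^{\rm qcf}_F}
\def\Lqnl{L^{\rm qnl}_F}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[GMRES for the Force-based QC Approximation]{GMRES for the
Force-based Quasicontinuum Approximation: A Short Convergence Proof
for a 1D Model Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Convergence rates for the GMRES solution of the linearized
  force-based quasicontinuum equations have so far been obtained by
  constructing bases of eigenvectors and estimating their condition
  numbers. We give a short direct argument for the model problem of
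  Dobson, Luskin, and Ortner: a chain of $2N+1$ atoms with fixed ends,
  next-nearest neighbor interactions, and a central atomistic region.
  We assume that the elastic modulus is positive and that the
  next-nearest neighbor stiffness is not positive.

  We prove their two estimates for preconditioned GMRES as stated, and
  their estimate for standard GMRES after a necessary correction of a
  constant in the rate. For preconditioned GMRES in the discrete
  $W^{1,2}$-inner product, the argument also reduces the known
  prefactor from $O(N^2)$ to $O(N^{1/2})$. If the next-nearest
  neighbor stiffness is negative, this order is optimal among bounds
  that hold for all sizes of the atomistic region.
\end{abstract}

\maketitle

\section{Introduction}

Atomistic-to-continuum methods resolve a crystal defect atom by atom
and describe the surrounding material by a continuum model. In the
force-based quasicontinuum (QCF) approximation, each atom receives the
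force of the model that governs its region~\cite{DL}. This rule creates
no ghost forces, but the resulting force field has no energy. Its
linearization about a uniform strain $F$ leads to a system
\begin{equation}\label{system}
  \Lqcf u = f
\end{equation}
that is non-symmetric and, on long chains, typically
indefinite~\cite{stab}.

Dobson, Luskin, and Ortner~\cite{DLO} studied three generalized minimal
residual (GMRES) methods for \eqref{system}: the standard method, the
method preconditioned by the discrete Laplacian $L$, and a variant of
the latter in the discrete $W^{1,2}$-inner product. Their main results,
\cite[Propositions 13--15]{DLO}, bound each residual by a geometric
rate times the condition number of a matrix of
eigenvectors.\footnote{Statement numbers refer to the arXiv versions
of the cited papers.} These results were conditional on two
conjectures relating the spectra of $\Lqcf$ to those of the
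quasi-nonlocal (QNL) operator of~\cite{QNL}. The growth of the
condition numbers was the subject of three further conjectures.

The closest earlier work is that of Dobson, Ortner, and
Shapeev~\cite{DOS}, who proved the spectral identity and derived GMRES
rates for periodic chains, and who also treated longer-range
interactions. Luskin and Ortner~\cite[Section 3]{LO} carried the
spectral results over to fixed ends. To our knowledge, this is the
simplest existing route to the estimates of~\cite{DLO}. It establishes
a similarity between the QCF and QNL operators, bounds the QNL spectra,
and then constructs suitably scaled eigenvectors. For standard GMRES,
the last step depends on a separate technical result
\cite[Lemmas 4 and 11]{DOS}. For the $W^{1,2}$ method, it gives a
prefactor $O(N^2)$ \cite[Lemma 12]{LO}.

\subsection{Framework for the analysis}
We assume that the elastic modulus $A_F$ is positive and that the
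next-nearest neighbor stiffness $\phi_{2F}''$ is not positive. We work
throughout with the tridiagonal matrix
\[
  B=\Lqcf L^{-1}=A_F I-\phi_{2F}''XL,
\]
where $X$ is the restriction to the atomistic region. The proof has two
ingredients.
\begin{enumerate}
\item A single energy identity locates the spectrum of $B$ and bounds
  $B^{-1}$. It replaces both the analysis of the QNL spectra and the
  technical lemma of~\cite{DOS}.
\item A residual polynomial with a root at $A_F$ produces the factor
  $XL$. The entire dependence on $N$ in the $W^{1,2}$ estimate then
  comes from the norm of $X$, which is bounded by the Cauchy--Schwarz
  inequality. This replaces the construction of preconditioned
  eigenvectors and gives the prefactor $O(N^{1/2})$.
\end{enumerate}

The algebra behind $B$ is due to Dobson, Ortner, and Shapeev: the
formula for $\Lqcf$ is \cite[Proposition 1]{DOS}, and the periodic
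analogue of $B$ is their change of basis in \cite[Theorem 3]{DOS}.
Placing a root of the residual polynomial at a distinguished eigenvalue
is a classical device; see, for example,~\cite{CIKM}. The multiple
eigenvalue $A_F$ was already used in \cite[Section 5.2]{DLO} to explain
the large first step seen in computations. The factor $N^{1/2}$ has the
same origin as the one in \cite[Lemma 4.1]{stab}. Our contribution is
the direct argument outlined above, together with the improved
prefactors and the proof that their order is optimal.

\subsection{Outline}
Section~\ref{sec:model} introduces the model problem.
Section~\ref{sec:spec} proves two short lemmas, and
Section~\ref{sec:gmres} deduces the convergence theorems from them. The
only result we quote in these proofs, beyond elementary linear algebra,
is the Chebyshev estimate \eqref{cheb}.

The remaining material is not needed for the convergence proof. In
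Section~\ref{sec:lower} we recover the indefiniteness theorem
of~\cite{stab} and prove the optimality of the new prefactors when
$\phi_{2F}''<0$. In Appendix~\ref{app} we show that the rate printed in
\cite[Proposition 13]{DLO} for standard GMRES is false, so that we can
prove that proposition only with a corrected constant.

\section{The Quasicontinuum Model Problem}
\label{sec:model}

\subsection{Notation}
We fix integers $N$ and $K$ with $1\le K\le N-2$. The displacement
space $\Us$ consists of the vectors $(v_j)_{j=-N}^N$ with
$v_{\pm N}=0$, and we identify it with $\R^{2N-1}$. We write
$\<\cdot,\cdot\>$ and $\|\cdot\|$ for the Euclidean inner product and
norm, $\delta_j$ for the unit vectors, and
$\cond(M)=\|M\|\,\|M^{-1}\|$.

We use lattice units. The operators in~\cite{DLO} are $N^2$ times ours,
and the norms there are constant multiples of ours. Relative residuals,
condition numbers, and the quotient in Proposition~\ref{th:indef} are
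unaffected by this scaling.

The discrete Laplacian
\[
  (Lv)_j=2v_j-v_{j+1}-v_{j-1},\qquad |j|\le N-1,
\]
has the eigenvalues $4\sin^2(j\pi/4N)$, $j=1,\dots,2N-1$. In
particular,
\begin{equation}\label{condL}
  \|L\|\le4,\qquad \cond(L)=\tau^{-2},\qquad\text{where}\quad
  \tau:=\tan\frac{\pi}{4N}\ge\frac{\pi}{4N}.
\end{equation}
For integers $s$ we define $|v|_s:=\|L^{s/2}v\|$. The norms $|\cdot|_s$
and $|\cdot|_{-s}$ are dual to each other, and
\begin{equation}\label{norms}
  |Lv|_s=|v|_{s+2},\qquad |v|_{s+1}\le2|v|_s,\qquad
  |v|_1^2=\sum_{j=-N+1}^N(v_j-v_{j-1})^2 .
\end{equation}
Thus $|\cdot|_1$ is the discrete $W^{1,2}$-norm, called the
$\Us^{1,2}$-norm in~\cite{DLO}.

\subsection{The force-based QC approximation (QCF)}
Let $\phi_F''$ and $\phi_{2F}''$ be the second derivatives of the pair
potential at $F$ and $2F$, and let $\As=\{-K,\dots,K\}$ be the
atomistic region. The linearized QCF operator is
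\[
  (\Lqcf v)_j=\phi_F''(Lv)_j+\phi_{2F}''
  \begin{cases}
    2v_j-v_{j+2}-v_{j-2}, & j\in\As,\\
    4(Lv)_j, & j\notin\As.
  \end{cases}
\]
We abbreviate
\[
  a:=A_F=\phi_F''+4\phi_{2F}'',\qquad b:=-\phi_{2F}'',
\]
and we let $X$ be the diagonal matrix with entries $1$ on $\As$ and $0$
elsewhere. Since $2v_j-v_{j+2}-v_{j-2}=(4Lv-L^2v)_j$ for $|j|\le N-2$,
we have
\begin{equation}\label{factor}
  \Lqcf=BL,\qquad\text{where}\quad B:=aI+bXL.
\end{equation}

\emph{Unless stated otherwise, we assume that $a>0$ and $b\ge0$.} As
in~\cite{DLO}, this admits strains arbitrarily close to the critical
strain, at which $A_F=0$. We set
\[
  \kappa:=\frac{\phi_F''}{A_F}=1+\frac{4b}{a},\qquad
  q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\section{Stability and Spectrum of the QCF Operator}
\label{sec:spec}

\subsection{Spectral properties of $B$}
The matrix $LB=aL+bLXL$ is symmetric, and its quadratic form is
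\begin{equation}\label{energy}
  \<LBv,v\>=a|v|_1^2+b\|XLv\|^2.
\end{equation}
Both parts of the following lemma are read off from this identity.

\begin{lemma}\label{th:B}
  The matrix $B$ is self-adjoint in the inner product
  $\<L\cdot,\cdot\>$, and its eigenvalues lie in $[a,\kappa a]$.
  Moreover,
  \[
    \cond(B)\le C_0:=\kappa\Big(1+\tfrac12\sqrt{\kappa-1}\Big).
  \]
\end{lemma}

\begin{proof}
  Self-adjointness is the symmetry of $LB$. Since
  $\|XLv\|\le\|Lv\|\le2|v|_1$, identity \eqref{energy} gives
  \begin{equation}\label{order}
    a|v|_1^2\le\<LBv,v\>\le\kappa a|v|_1^2,
  \end{equation}
  which locates the eigenvalues. It also gives
  \[
    a|v|_1^2+b\|XLv\|^2=\<Bv,Lv\>\le2\|Bv\|\,|v|_1
    \le a|v|_1^2+a^{-1}\|Bv\|^2,
  \]
  so that $b\|XLv\|\le\sqrt{b/a}\,\|Bv\|$. From $av=Bv-bXLv$ we obtain
  $a\|B^{-1}\|\le1+\sqrt{b/a}$. Finally, $\|B\|\le a+4b=\kappa a$.
\end{proof}

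\subsection{Restriction to the atomistic region}
The second lemma measures the cost of cutting off a vector at the two
interfaces.

\begin{lemma}\label{th:X}
  For all $v\in\Us$, we have $|Xv|_{-1}\le\sqrt{N-K}\,|v|_{-1}$.
\end{lemma}

\begin{proof}
  Since $X$ is symmetric, it suffices to prove the same bound in the
  dual norm $|\cdot|_1$. We split the sum in \eqref{norms} as
  $|v|_1^2=E_-+E_0+E_+$, according to whether a bond lies to the left
  of $-K$, between $-K$ and $K$, or to the right of $K$. Each outer
  part has $N-K$ bonds and $v_{\pm N}=0$, so the Cauchy--Schwarz
  inequality gives $v_{\pm K}^2\le(N-K)E_\pm$. Hence
  \[
    |Xv|_1^2=v_{-K}^2+E_0+v_K^2\le(N-K)\,|v|_1^2.\qedhere
  \]
\end{proof}

\section{GMRES Solution of the Linear QCF Equations}
\label{sec:gmres}

Let $r^{(m)}=f-\Lqcf u^{(m)}$ be the residual after $m$ steps, and let
$\Ps_m$ be the set of polynomials $p$ of degree at most $m$ with
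$p(0)=1$. By its definition, GMRES for a matrix $M$ multiplies the
initial residual by $p(M)$, where $p\in\Ps_m$ is chosen to minimize the
norm of the result.

We use the Chebyshev estimate \cite[Section 6.11]{Saad}: for
$0<\alpha\le\beta$ and $m\ge0$, there exists $c_m\in\Ps_m$ such that
\begin{equation}\label{cheb}
  \max_{\alpha\le t\le\beta}|c_m(t)|\le
  2\left(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\right)^m.
\end{equation}
(If $\alpha=\beta$, we take $c_m(t)=(1-t/\alpha)^m$ and read $0^0$ as
$1$.) We also note that, if $Z^{-1}MZ$ is symmetric with eigenvalues in
$[\alpha,\beta]$, then
\begin{equation}\label{sim}
  \|c_m(M)\|\le\cond(Z)\max_{\alpha\le t\le\beta}|c_m(t)|.
\end{equation}

\subsection{Standard GMRES}
The standard method minimizes $\|p(\Lqcf)r^{(0)}\|$ over $p\in\Ps_m$.

\begin{theorem}\label{th:standard}
  Let $A_F>0$, $\phi_{2F}''\le0$, and $1\le K\le N-2$. Then $\Lqcf$ is
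  diagonalizable. If $V$ is any invertible matrix of its eigenvectors,
  then the residuals of standard GMRES satisfy, for all $m\ge1$,
  \[
    \|r^{(m)}\|\le2\min\{\cond(V),\,C_0\}
    \left(\frac{\sqrt\kappa-\tau}{\sqrt\kappa+\tau}\right)^m\|r^{(0)}\|.
  \]
\end{theorem}

\begin{remark}
  This is \cite[Proposition 13]{DLO} with its conjectural hypothesis
  removed and with $\sqrt2/N$ corrected to $\tau$; see
  Appendix~\ref{app}. The constant $C_0$ is independent of $N$ and $K$.
\end{remark}

\begin{proof}
  By \eqref{factor}, $B^{-1}\Lqcf B=LB$ is symmetric, so $\Lqcf$ is
  diagonalizable. By \eqref{order} and \eqref{condL}, the eigenvalues
  of $LB$ lie in a positive interval $[\alpha,\beta]$ with
  $\beta/\alpha=\kappa\tau^{-2}$. We apply \eqref{cheb} and \eqref{sim}
  with $Z=V$ and with $Z=B$, and we use Lemma~\ref{th:B}.
\end{proof}

\subsection{Preconditioned GMRES with $P=L$}
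The two preconditioned methods apply GMRES to
$L^{-1}\Lqcf u=L^{-1}f$. The first minimizes the Euclidean norm
$\|L^{-1}r^{(m)}\|=|r^{(m)}|_{-2}$, and the second minimizes the
$\Us^{1,2}$-norm $|L^{-1}r^{(m)}|_1=|r^{(m)}|_{-1}$. Since
$p(L^{-1}\Lqcf)L^{-1}=L^{-1}p(B)$, their residuals are characterized by
\begin{equation}\label{minimal}
  |r^{(m)}|_{-s}=\min_{p\in\Ps_m}|p(B)r^{(0)}|_{-s},
\end{equation}
with $s=2$ and $s=1$, respectively.

\begin{theorem}\label{th:main}
  Let $A_F>0$, $\phi_{2F}''\le0$, and $1\le K\le N-2$. Then
  $L^{-1}\Lqcf$ and $L^{-1/2}\Lqcf L^{-1/2}$ are diagonalizable. Let
  $\widetilde V$ and $\widetilde W$ be any invertible matrices of their
  respective eigenvectors, and set $C_1:=(1+\sqrt\kappa)^2$. For all
  $m\ge1$, the method in the $\Us^{1,2}$-norm satisfies
  \begin{equation}\label{est1}
    |r^{(m)}|_{-1}\le
    2\min\big\{\cond(\widetilde W),\,C_1\sqrt{N-K}\big\}\,
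    q^m\,|r^{(0)}|_{-1},
  \end{equation}
  and the method in the Euclidean norm satisfies
  \begin{equation}\label{est2}
    |r^{(m)}|_{-2}\le
    2\min\big\{\cond(\widetilde V),\,C_1\tau^{-1}\sqrt{N-K}\big\}\,
    q^m\,|r^{(0)}|_{-2}.
  \end{equation}
\end{theorem}

\begin{remark}
  The first entries of the minima give \cite[Propositions 15 and
  14]{DLO} without conjectural hypotheses. For fixed $\kappa$, the
  second entries are $O(N^{1/2})$ and $O(N^{3/2})$. Both condition
  numbers were conjectured in~\cite{DLO} to be $O(N^3)$.
\end{remark}

\begin{proof}
  Let $c_m$ be the polynomials of \eqref{cheb} for the interval
  $[a,\kappa a]$, on which $|c_m|\le2q^m$. The two matrices in the
  statement are $L^{-s/2}BL^{s/2}$ with $s=2$ and $s=1$. By
  Lemma~\ref{th:B}, they are diagonalizable with eigenvalues in
  $[a,\kappa a]$. Taking $p=c_m$ in \eqref{minimal} and using
  \eqref{sim} gives the bounds with $\cond(\widetilde V)$ and
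  $\cond(\widetilde W)$.

  For the explicit bounds we take $p(t)=(1-t/a)\,c_{m-1}(t)$, so that
  \[
    p(B)=-\frac ba\,XL\,c_{m-1}(B).
  \]
  Using Lemma~\ref{th:X}, Lemma~\ref{th:B}, and \eqref{norms} in turn,
  we find for every $r\in\Us$ that
  \begin{align*}
    |p(B)r|_{-1}
    &\le\frac ba\sqrt{N-K}\;|c_{m-1}(B)r|_1\\
    &\le\frac ba\sqrt{N-K}\;2q^{m-1}|r|_1
    \le\frac{4b}a\sqrt{N-K}\;2q^{m-1}|r|_{-1}.
  \end{align*}
  Since $4b/a=\kappa-1=C_1q$, this proves \eqref{est1}. Replacing
  $|\cdot|_{-1}$ by $|\cdot|_{-2}$ on both sides costs at most the
  factor $\cond(L^{1/2})=\tau^{-1}$, which proves \eqref{est2}.
\end{proof}

\begin{remark}\label{rem:conj}
  The QNL operator was not needed above, but the five conjectures
  of~\cite{DLO} can be recovered as in \cite{DOS,LO}. In our notation
  $\Lqnl=aL+bLXL=LB$, so $\Lqcf=L^{-1}\Lqnl L$ and
  $L^{-1}\Lqcf=L^{-1}(L^{-1}\Lqnl)L$. This gives Conjectures 6 and 9
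  for all real $a$ and $b$. Next, let $U$ and $\widetilde U$ be
  orthogonal matrices that diagonalize the symmetric matrices $LB$ and
  $L^{1/2}BL^{-1/2}$. We may then take $V=BU$,
  $\widetilde V=L^{-3/2}\widetilde U$, and
  $\widetilde W=L^{-1}\widetilde U$. For $a>0$ and $b\ge0$, their
  condition numbers are at most $C_0$, $\tau^{-3}$, and $\tau^{-2}$,
  which gives Conjectures 8, 11, and 12 for this choice of
  eigenvectors.
\end{remark}

\section{Indefiniteness and Optimality}
\label{sec:lower}

\subsection{Lack of positive-definiteness}
Lemma~\ref{th:X} also yields a short proof of \cite[Theorem 4.1]{stab},
which is restated as \cite[Theorem 4]{DLO}. Our test function is that
of~\cite{stab} with its spike moved by one site.

\begin{proposition}\label{th:indef}
  For all real $a$ and $b$, and for $1\le K\le N-3$,
  \[
    a-4|b|\sqrt{N-K}\le\inf_{v\ne0}\frac{\<\Lqcf v,v\>}{|v|_1^2}
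    \le a-\frac{|b|}8\sqrt{N-K-2}.
  \]
  In particular, if $b\ne0$, $K\le N/2$, and $N$ is large, then the
  infimum lies between two negative multiples of $N^{1/2}$ whose
  coefficients depend only on $a$ and $b$.
\end{proposition}

\begin{proof}
  We have $\<\Lqcf v,v\>=a|v|_1^2+b\<XL^2v,v\>$. Lemma~\ref{th:X} and
  \eqref{norms} give $|XL^2v|_{-1}\le4\sqrt{N-K}\,|v|_1$, and the lower
  bound follows.

  For the upper bound, let $n=N-K-2$ and $w_j=\min\{1,(N-|j|)/n\}$. Set
  $v=w+t\delta_{K+2}$, where $|t|=n^{-1/2}$ and $bt\le0$. Since $w_j=1$
  for $|j|\le K+2$, we have $XL^2v=t\delta_K$, and hence
  $b\<XL^2v,v\>=-|b|n^{-1/2}$. Finally,
  $|w|_1^2=|t\delta_{K+2}|_1^2=2/n$, so $|v|_1^2\le8/n$.
\end{proof}

\subsection{Optimality of the prefactors}
We now construct a residual whose total force cannot be changed during
the first $K$ preconditioned steps.

\begin{proposition}\label{th:sharp}
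  Let $a>0$, $b>0$, $N\ge4$, and $1\le K\le N/2$. There exist
  $r^{(0)}\ne0$ and a constant $c>0$, depending only on $\kappa$, such
  that the methods \eqref{minimal} with $s=1,2$ satisfy
  \[
    |r^{(m)}|_{-s}\ge c\,\min\{1,\,N^{s-1/2}q^K\}\,|r^{(0)}|_{-s}
    \qquad\text{for all }m\le K.
  \]
\end{proposition}

\begin{remark}
  Taking $m=K=\lfloor N/2\rfloor$ and $N\to\infty$ shows that, for
  fixed $\kappa>1$, the prefactors of $q^m$ in \eqref{est1} and
  \eqref{est2} cannot be replaced by $o(N^{1/2})$ and $o(N^{3/2})$
  uniformly in $K$ and $m$.
\end{remark}

\begin{proof}
  We scale so that $a=1$, and we let $C$ denote constants that depend
  only on $\kappa$. Write $q=e^{-\theta}$, so that
  $2\cosh\theta=2+1/b$, and set
  $\mu:=1/\cosh((K+1)\theta)\ge q^{K+1}$. We define
  \[
    h_j:=\frac{\mu\,\sinh((K+1-|j|)\theta)}{2b\sinh\theta}
    \quad\text{for }j\in\As,\qquad h_j:=0\quad\text{otherwise}.
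  \]
  Substitution shows that $Bh=\delta_0$ and $h_{\pm K}=\mu/(2b)$. We
  choose
  \[
    r^{(0)}:=\delta_0-h=bXLh
    =bLh+\frac\mu2\,(\delta_{K+1}+\delta_{-K-1}).
  \]
  By the proof of Lemma~\ref{th:B}, $\|h\|\le C$, and so
  $|Lh|_{-s}\le C$. The inequality $|v_j|\le N^{1/2}|v|_1$ gives
  $|\delta_j|_{-1}\le N^{1/2}$, and $\|L^{-1/2}\|\le N$ then gives
  $|\delta_j|_{-2}\le N^{3/2}$. Therefore
  \begin{equation}\label{initial}
    |r^{(0)}|_{-s}\le C\,(1+\mu N^{s-1/2}).
  \end{equation}

  The entries of $Lv$ sum to zero whenever $v_{\pm(N-1)}=0$. Thus
  $r^{(0)}$, which is supported in $\As$, has sum $\mu$. Next,
  $Br^{(0)}=bL\delta_0$, and $B$ acts as $I+bL$ on vectors supported in
  $|j|\le K-1$. By induction, $B^kr^{(0)}$ is supported in $|j|\le k$
  and has sum zero for $1\le k\le K$. Hence, for $m\le K$, the residual
  $r^{(m)}=p(B)r^{(0)}$ is supported in $\As$ and has sum $\mu$.

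  Fix $\psi\in C^2[-1,1]$ with $\psi(\pm1)=0$ and $\psi=1$ on
  $[-\frac12,\frac12]$, and let $w_j=\psi(j/N)$. Then $w=1$ on $\As$
  and $|w|_s\le CN^{1/2-s}$ for $s=1,2$, so
  \[
    \mu=\<r^{(m)},w\>\le CN^{1/2-s}\,|r^{(m)}|_{-s}.
  \]
  Combining this with \eqref{initial} and $\mu\ge q^{K+1}$ completes
  the proof.
\end{proof}

\section*{Conclusion}

For the one-dimensional model problem with $A_F>0$ and
$\phi_{2F}''\le0$, the convergence of all three GMRES methods follows
from the energy identity \eqref{energy}, one cut-off inequality, and
the Chebyshev estimate. The preconditioned methods converge at a rate
that is independent of $N$ and $K$. Their prefactors are $O(N^{1/2})$
and $O(N^{3/2})$, and for $\phi_{2F}''<0$ these orders cannot be
lowered uniformly in $K$. The smaller prefactor belongs to the method
in the $\Us^{1,2}$-inner product, which supports the preference
expressed for it in~\cite{DLO}. We have not treated longer-range
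interactions, higher dimensions, or the nonlinear equations.

\appendix
\section{The Rate for Standard GMRES}
\label{app}

The estimate printed in \cite[Proposition 13]{DLO} has $\sqrt2/N$ in
place of $\tau$. It relies on the bound for the largest eigenvalue in
\cite[Lemma 7]{DLO}, which omits a factor $4$. With that factor
restored, the argument there gives $1/(\sqrt2N)$, which is smaller than
$\tau$. Theorem~\ref{th:standard} therefore contains the corrected
statement.

To see that a correction is necessary, take $N=4$, $a=1$, $b=0$, and
$r^{(0)}=\delta_0$. Then $\Lqcf=L$, and $V$ can be chosen orthogonal.
The vectors $L\delta_0$, $L^2\delta_0$, and $L^3\delta_0$ have sum
zero, so the seven entries of $r^{(3)}$ sum to one. Hence
\[
  \|r^{(3)}\|\ge7^{-1/2}>0.37,
  \qquad\text{whereas}\qquad
  2\left(\frac{4-\sqrt2}{4+\sqrt2}\right)^3<0.22.
\]
The violation persists for small $b>0$. Indeed, these three vectors are
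linearly independent, so $\|r^{(3)}\|$ is continuous at $b=0$, while
the matrix $V=BU$ of Remark~\ref{rem:conj} has $\cond(V)\le C_0\to1$ as
$b\to0$.

\end{document}
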